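\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trace}[1]{\operatorname{tr}\left(#1\right)}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\Ws}{\mathcal{W}_2}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}

\title{A short proof of the Wasserstein bound\\ for sketched Bayesian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the theorem of Geppert, Ickstadt, Munteanu, Quedenfeld and Sohler that a subspace embedding of the data nearly preserves the posterior of Bayesian linear regression in the $\ell_2$ Wasserstein distance. We give a self-contained proof in two steps. The posterior means are compared by evaluating the loss at two points that are symmetric about the sketched mean. The posteriors are then coupled coordinate by coordinate in a basis that is orthogonal for both. Gaussian and uniform priors are treated together, and both constants in the resulting bound are best possible. We also correct two slips in the printed statement of the theorem and show by examples that the corrections are needed.
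\end{abstract}

\section{Introduction}
\label{sec:intro}

We study Bayesian linear regression in which the data $[X,Y]\in\RL^{n\times(d+1)}$ are replaced by a sketch $[\Pi X,\Pi Y]$, where $\Pi\in\RL^{k\times n}$. Let the noise variance be $\varsigma^2$ and let the prior be $N(m,\varsigma^2(S^TS)^{-1})$. Write $p$ for the posterior given the data, $\mu$ for its mean, and $p'$ for the posterior given the sketch. With
\[
Z=\begin{bmatrix}X\\S\end{bmatrix}\quad\text{and}\quad z=\begin{bmatrix}Y\\Sm\end{bmatrix},
\]
the main result of \citet[Theorem 11]{GIMQS} is the bound
\begin{equation}
\label{eq:original}
\Ws^2(p,p')\leq\frac{\varepsilon^2}{\sigma_{\min}^2(Z)}\,\norm{Z\mu-z}^2+\varepsilon^2\trace{(Z^TZ)^{-1}}
\end{equation}
for an $(\varepsilon/3)$-subspace embedding $\Pi$ with $0<\varepsilon\leq1/2$.

Two conventions have to be taken from their proof rather than from their statement. First, $\Pi$ must embed the columnspace of $[X,Y]$. Their proof assumes this, while the statement names only $X$. Second, their covariance computations take $\varsigma=1$, and in general the trace term carries a factor $\varsigma^2$. If either point is ignored, (\ref{eq:original}) is false, as we show in Section \ref{sec:examples}. For an $(\varepsilon/3)$-subspace embedding of $[X,Y]$ and every $\varsigma>0$, we prove
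\begin{equation}
\label{eq:new}
\Ws^2(p,p')\leq\frac{\varepsilon^2}{8\,\sigma_{\min}^2(Z)}\,\norm{Z\mu-z}^2+\frac{\varepsilon^2\varsigma^2}{25}\trace{(Z^TZ)^{-1}}.
\end{equation}
In particular, (\ref{eq:original}) holds as written for $\varsigma=1$, and indeed for all $\varsigma\leq5$.

The idea is to work with the values of the two quadratic loss functions. They agree up to a small relative error, and each is symmetric about its minimizer. This forces the minimizers, which are the posterior means, to be close. Moreover, the two losses are diagonal in a common basis. In this basis the centered posteriors differ only by a small rescaling of each coordinate.

\section{Background and Related Work}
\label{sec:background}

The only earlier argument for (\ref{eq:original}) that we know of is the one by \citet{GIMQS}. We keep its separation of means and covariances and its stacking of data and prior into $Z$. For the means, it quotes a residual bound of $1+\varepsilon^2$ for sketched least squares, with a reference to \citet{CW09}. For the covariances, it compares singular values through the Courant--Fischer theorem and builds a map between ellipsoids from two singular value decompositions and a rotation. A block embedding then brings in the prior. The covariance step needs repair, because it couples points on a common ray from the origin. The direction $\theta$ of an $N(0,A^{-1})$ vector has density proportional to $(\theta^TA\theta)^{-d/2}$, so such a coupling exists only if the two covariance matrices are proportional.

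Sketched least squares goes back to \citet{DMM06} and \citet{Sarlos06}, and its analysis has recently become simpler. \citet[Theorem C.2]{Epperly25} derives a residual bound of $1+O(\varepsilon^2)$ from the embedding property alone. The closest work to our treatment of the means is \citet[Theorem 3.7]{JiaWan26}. For ordinary least squares they obtain the inequality of Lemma \ref{lem:means}, with the same constant. Their short proof combines the normal equations with an estimate for sketched inner products, and amounts to Wielandt's inequality \citep[cf.][]{HornJohnson}. That inequality is therefore not new. Our proof of it replaces the estimate for inner products by two values of the loss, so it covers the prior without a further reduction. Relative error in the loss is also the usual notion of approximation for coresets \citep[cf.][]{HCB16}.

The Wasserstein distance of two Gaussians has a closed form involving matrix square roots \citep{OP82,GS84}. Coupling Gaussians as affine images of one standard normal vector is a familiar device from that theory \citep[cf.][]{BJL19}. We use the device but not the formula. The simultaneous diagonalization of two positive definite forms is likewise classical \citep[cf.][]{HornJohnson}. Our contribution is the two-point argument and the observation that, together with this choice of basis, it proves the whole theorem. The proof quotes no result on sketching or optimal transport and needs no comparison of singular values. Its strongest tool is the spectral theorem.

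\section{Preliminaries}
\label{sec:prelim}

\subsection{General notation}

The Euclidean norm is $\norm{\cdot}$. For a matrix $M$ of full column rank, $\sigma_{\min}(M)$ and $\sigma_{\max}(M)$ are the minimum and maximum of $\norm{Mx}$ over unit vectors $x$, and $\kappa(M)=\sigma_{\max}(M)/\sigma_{\min}(M)$.

\subsection{Bayesian regression}

The model is $Y\sim N(X\beta,\varsigma^2I_n)$ with a fixed $\varsigma>0$. The prior density of $\beta\in\RL^d$ is proportional to $\exp(-\norm{S(\beta-m)}^2/(2\varsigma^2))$, where $S\in\RL^{d\times d}$ and $m\in\RL^d$. We assume throughout that $Z$ has rank $d$. This covers every nondegenerate Gaussian prior, for which $S$ is invertible and $X$ is arbitrary. It also covers the uniform prior, $S=0$, when $X$ has rank $d$.

Let $\tilde Z$ and $\tilde z$ be formed like $Z$ and $z$, with $\Pi X$ and $\Pi Y$ in place of $X$ and $Y$. The original and the sketched \emph{loss} are
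\begin{align*}
f(\beta)&=\norm{Z\beta-z}^2=\norm{X\beta-Y}^2+\norm{S(\beta-m)}^2,\\
g(\beta)&=\norm{\tilde Z\beta-\tilde z}^2=\norm{\Pi(X\beta-Y)}^2+\norm{S(\beta-m)}^2,
\end{align*}
and the posteriors are $p\propto\exp(-f/(2\varsigma^2))$ and $p'\propto\exp(-g/(2\varsigma^2))$. Let $\mu$ minimize $f$ and let $\nu$ minimize $g$. A quadratic function expanded at a minimizer has no linear term, so for all $h\in\RL^d$
\begin{equation}
\label{eq:square}
f(\mu+h)=f(\mu)+\norm{Zh}^2\quad\text{and}\quad g(\nu+h)=g(\nu)+\norm{\tilde Zh}^2.
\end{equation}

\subsection{Metrics and subspace embeddings}

\begin{definition}[Wasserstein distance and weight]
\label{def:wass}
For distributions $p,p'$ on $\RL^d$, the squared distance $\Ws^2(p,p')$ is the infimum of $\mathbb E\norm{B-B'}^2$ over all jointly distributed $B\sim p$ and $B'\sim p'$. The weight of $p$ is $\Ws(p)=(\mathbb E\norm{B}^2)^{1/2}$.
\end{definition}

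\begin{definition}[$\delta$-subspace embedding]
\label{def:embedding}
Let $0<\delta<1$. A matrix $\Pi\in\RL^{k\times n}$ is a $\delta$-subspace embedding for a subspace $V\subseteq\RL^n$ if every $v\in V$ satisfies
\[
(1-\delta)\norm{v}^2\leq\norm{\Pi v}^2\leq(1+\delta)\norm{v}^2.
\]
\end{definition}

\section{Theory}
\label{sec:theory}

Throughout this section, $\Pi$ is a $\delta$-subspace embedding for the columnspace of $[X,Y]$.

\subsection{Embedding the loss}

We first note that the prior can only reduce the relative error.

\begin{observation}
\label{obs:loss}
For all $\beta,h\in\RL^d$,
\[
(1-\delta)f(\beta)\leq g(\beta)\leq(1+\delta)f(\beta)
\quad\text{and}\quad
(1-\delta)\norm{Zh}^2\leq\norm{\tilde Zh}^2\leq(1+\delta)\norm{Zh}^2.
\]
\end{observation}
\begin{proof}
Apply Definition \ref{def:embedding} to $X\beta-Y$ and to $Xh$. Then add $(1-\delta)a\leq a\leq(1+\delta)a$ with $a=\norm{S(\beta-m)}^2$ and $a=\norm{Sh}^2$, respectively.
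\end{proof}

In particular, $\tilde Z$ has rank $d$, so $\nu$ is unique and $p'$ is a proper distribution. We now locate $\nu$ by using that $g$ is symmetric about it.

\begin{lemma}
\label{lem:means}
We have $\displaystyle\norm{Z(\nu-\mu)}^2\leq\frac{\delta^2}{1-\delta^2}\,f(\mu)$.
\end{lemma}
\begin{proof}
Write $\nu=\mu+\delta u$. By (\ref{eq:square}), $g(\nu+u)=g(\nu-u)$ and $f(\nu\pm u)=f(\mu)+(1\pm\delta)^2\norm{Zu}^2$. Observation \ref{obs:loss} at these two points gives
\[
0=g(\nu-u)-g(\nu+u)\leq(1+\delta)f(\nu-u)-(1-\delta)f(\nu+u)=2\delta\left(f(\mu)-(1-\delta^2)\norm{Zu}^2\right).
\]
Since $Z(\nu-\mu)=\delta Zu$, this is the claim.
\end{proof}

\subsection{Coupling the posteriors}

Next we generate both posteriors from the same standard normal vector.

\begin{lemma}
\label{lem:coupling}
With $c=(1-\delta)^{-1/2}-1$, we have
\[
\Ws^2(p,p')\leq\norm{\mu-\nu}^2+c^2\varsigma^2\trace{(Z^TZ)^{-1}}.
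\]
\end{lemma}
\begin{proof}
By the spectral theorem, $\RL^d$ has a basis $w_1,\ldots,w_d$ that is orthonormal for the inner product $(Zx)^T(Zy)$ and orthogonal for the symmetric form $(\tilde Zx)^T(\tilde Zy)$. Put $\lambda_i=\norm{\tilde Zw_i}^2$. Observation \ref{obs:loss} gives $\lambda_i\in[1-\delta,1+\delta]$. As $(1-\delta)^{-1/2}+(1+\delta)^{-1/2}\geq2$ by convexity, it follows that $|1-\lambda_i^{-1/2}|\leq c$. For $t\in\RL^d$ define
\[
B(t)=\mu+\varsigma\sum_{i=1}^d t_iw_i\quad\text{and}\quad B'(t)=\nu+\varsigma\sum_{i=1}^d\lambda_i^{-1/2}t_iw_i.
\]
By (\ref{eq:square}),
\[
f(B(t))-f(\mu)=\varsigma^2\norm{t}^2=g(B'(t))-g(\nu).
\]
Both maps are affine bijections and so have constant Jacobians. Hence, for $t\sim N(0,I_d)$, we have $B(t)\sim p$ and $B'(t)\sim p'$. The $t_i$ are independent with mean $0$ and variance $1$, so
\[
\Ws^2(p,p')\leq\mathbb E\norm{B(t)-B'(t)}^2=\norm{\mu-\nu}^2+\varsigma^2\sum_{i=1}^d(1-\lambda_i^{-1/2})^2\norm{w_i}^2.
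\]
Finally, the square matrix $W=[w_1,\ldots,w_d]$ satisfies $W^TZ^TZW=I_d$. Thus $WW^T=(Z^TZ)^{-1}$, and $\sum_i\norm{w_i}^2=\trace{(Z^TZ)^{-1}}$.
\end{proof}

The two lemmas together give the main result.

\begin{theorem}
\label{thm:main}
Let $Z$ have rank $d$ and let $\Pi$ be a $\delta$-subspace embedding for the columnspace of $[X,Y]$, where $0<\delta<1$. Then
\[
\Ws^2(p,p')\leq\frac{\delta^2}{1-\delta^2}\cdot\frac{\norm{Z\mu-z}^2}{\sigma_{\min}^2(Z)}+\left(\frac1{\sqrt{1-\delta}}-1\right)^2\varsigma^2\trace{(Z^TZ)^{-1}}.
\]
In particular, (\ref{eq:new}) holds if $\delta=\varepsilon/3$ with $0<\varepsilon\leq1/2$.
\end{theorem}
\begin{proof}
In Lemma \ref{lem:coupling}, use $\norm{\mu-\nu}\leq\norm{Z(\nu-\mu)}/\sigma_{\min}(Z)$ and Lemma \ref{lem:means}. If $\delta=\varepsilon/3\leq1/6$, then
\[
\frac{\delta^2}{1-\delta^2}\leq\frac{4\varepsilon^2}{35}\leq\frac{\varepsilon^2}{8}
\quad\text{and}\quad
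c=\sqrt{1+\frac{\delta}{1-\delta}}-1\leq\frac{\delta}{2(1-\delta)}\leq\frac{\varepsilon}{5}.\qedhere
\]
\end{proof}

The case $S=0$ is the bound for the likelihood in \citet[Lemma 8]{GIMQS}, with the same two corrections. Their Corollaries 9 and 12 on the Wasserstein weight follow in a two-sided form.

\begin{corollary}
\label{cor:weight}
In Theorem \ref{thm:main}, let $\delta=\varepsilon/3$ with $0<\varepsilon\leq1/2$. If $\norm{Z\mu}\geq\rho\norm{z}$ with $0<\rho\leq1$, then
\[
|\Ws(p')-\Ws(p)|\leq\Ws(p,p')\leq\frac{\kappa(Z)}{\rho}\,\varepsilon\,\Ws(p).
\]
\end{corollary}
\begin{proof}
The first inequality is the triangle inequality in $L^2$, applied to any coupling. For the second, note that $f(\mu)\leq f(0)=\norm{z}^2\leq\sigma_{\max}^2(Z)\norm{\mu}^2/\rho^2$. Insert this into (\ref{eq:new}), and use $\kappa(Z)/\rho\geq1$ and $\Ws^2(p)=\norm{\mu}^2+\varsigma^2\trace{(Z^TZ)^{-1}}$.
\end{proof}

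\section{Examples}
\label{sec:examples}

One family of examples shows that the two corrections from Section \ref{sec:intro} are needed and that the constants in Theorem \ref{thm:main} are optimal. Let $d=1$, $X=(1,0)^T$, $Y=(0,1)^T$ and $m=0$, and write $M=\Pi^T\Pi$. Then $\mu=0$, $\norm{Z\mu-z}=1$, $Z^TZ=1+S^2$, and
\[
p=N\left(0,\frac{\varsigma^2}{1+S^2}\right),\qquad
p'=N\left(\frac{M_{12}}{M_{11}+S^2},\frac{\varsigma^2}{M_{11}+S^2}\right).
\]
By the Cauchy--Schwarz inequality, the best coupling of two univariate Gaussians is the one with correlation $1$. Therefore
\begin{equation}
\label{eq:example}
\Ws^2(p,p')=\left(\frac{M_{12}}{M_{11}+S^2}\right)^2+\varsigma^2\left(\frac1{\sqrt{M_{11}+S^2}}-\frac1{\sqrt{1+S^2}}\right)^2.
\end{equation}

\subsection{Necessity of the corrections}

Take $S=1$, so that the right-hand side of (\ref{eq:original}) equals $\varepsilon^2$. The map $\Pi=(1,2)$ is an exact isometry on the columnspace of $X$, yet (\ref{eq:example}) gives $\Ws^2(p,p')=1$ for every $\varsigma$. Embedding $X$ alone is thus not enough.

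The map $\Pi=\sqrt{1-\varepsilon/3}\,I_2$ is an $(\varepsilon/3)$-subspace embedding for all of $\RL^2$, and (\ref{eq:example}) is then a positive multiple of $\varsigma^2$. Without the factor $\varsigma^2$, the bound thus fails for large $\varsigma$.

\subsection{Optimality of the constants}

Take $S=0$, or let $S\to0$ if a proper prior is wanted. For $\Pi=\sqrt{1-\delta}\,I_2$, (\ref{eq:example}) equals $((1-\delta)^{-1/2}-1)^2\varsigma^2$. Letting $\varsigma\to\infty$ shows that the second constant in Theorem \ref{thm:main} cannot be lowered, whatever the first one is.

For the first constant we use an extremal matrix that appears in \citet[Appendix A]{Ritz26},
\[
M=\begin{bmatrix}1-\delta^2&\delta\sqrt{1-\delta^2}\\ \delta\sqrt{1-\delta^2}&1+\delta^2\end{bmatrix}.
\]
It has trace $2$ and determinant $1-\delta^2$, hence eigenvalues $1\pm\delta$. So $\Pi=M^{1/2}$ is a $\delta$-subspace embedding for $\RL^2$, and the first term of (\ref{eq:example}) equals $\delta^2/(1-\delta^2)$. Letting $\varsigma\to0$ shows that the first constant cannot be lowered, whatever the second one is.

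\section{Conclusion}
\label{sec:conclusion}

The Wasserstein bound for sketched Bayesian regression follows from one reflection and one change of basis. The estimates use the embedding property at two residual vectors for the means and at $d$ basis vectors for the covariances, and they lose nothing in the constants. Since the argument is deterministic, it applies to any random sketch on the event that the sketch embeds the columnspace of $[X,Y]$. Both steps rely on the original loss being quadratic, so models such as $\ell_p$ regression would need further ideas.

\end{document}
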